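# Trust or doubt: Selection of the long-run outcome in a stochastic coordination game with learning on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meylahn, den Boer and Mandjes showed that agents who play a stochastic coordination game and learn by an exponential moving average end up all trusting or all doubting, even when their expected dynamics lead to a mixed state. We ask which of the two it will be, and whether this depends on who meets whom. Under a monotonicity condition on the payoff distribution, we attach an explicit integral, a barrier, to each outcome. On a regular network of $N$ agents with small learning rate $\alpha$, the lower barrier wins. We determine the probability of the other outcome and the time to consensus on the exponential scale $N/\alpha$. The exponents do not depend on the network, and the error is uniform in $N$ for complete graphs, expanders and networks of bounded degree. Regularity is necessary: on every irregular network there is a payoff distribution for which the higher barrier wins.

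**MSC2020.** 91A22, 91A26, 60F10, 60K35.

**A population may sustain a mixture of trust and doubt for a very long time before a run of chance events carries it to unanimity. The average behavior of the agents does not reveal which way it will go, because the average points back to the mixture. We find the quantity that does reveal it. When all agents interact equally often, the cheapest route to unanimity is for everyone to drift there together, and a ring of neighbors then has the same fate as a fully mixed crowd. That fate need not be the nearer one: a population that settles at 90% trust can be almost certain to end in doubt.**

## I. Introduction

Most communities are neither wholly trusting nor wholly suspicious. Suppose that such a mixture is stable from day to day but cannot last forever. Can we tell from the incentives how it will end? Would it end differently if people met only their neighbors?

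We study these questions in the model of Meylahn, den Boer and Mandjes [1]. Pairs of agents play a coordination game with random payoffs, and each agent responds to a moving average of what it has seen. The main theorem of [1] says that a fully mixed population is absorbed at always-trust or always-doubt. Its authors stress an example in which both states repel the expected dynamics. Their simulations and their conjecture on the choice of state concern another regime, in which the expected dynamics already point to one corner.

We treat the regime in which they point to neither. From the payoff distribution we construct a function $\theta$ on $[0,1]$, which we assume to be non-decreasing. On a regular network, slow learners end in trust if $\int_0^1\theta<0$ and in doubt if $\int_0^1\theta>0$. We obtain the exact exponents of the minority outcome and of the time to consensus. The estimates are uniform in the population size, so the rule also holds for a fixed small learning rate and arbitrarily many agents. We then show that the rule characterizes regular networks.

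Exponential test functions for a single learner with two absorbing barriers go back to Norman [2], and rare escapes under constant-gain learning are studied in [3]. Antal and Scheuring [4] and Mobilia and Assaf [5] compute fixation from a stable mixed state in well-mixed evolutionary games, where the state is one-dimensional. In higher dimensions, Freidlin–Wentzell theory [6] expresses such exponents through a variational problem, for a fixed number of agents. Closest to our picture is the work of Khasin *et al.* [7]. By a formal WKB calculation they find that a fixed network of identical habitat patches goes extinct synchronously, with the exponent of one merged patch. For our model we prove that no other route is cheaper, however large the network.

The role of regularity recalls the isothermal theorem for the Moran process with constant fitness [8]. Degree dispersion is reported to make rare events more frequent in other network models [9], whereas here it delays consensus. For the contact process, lower bounds $e^{cN}$ on the extinction time hold on all connected graphs of bounded degree [10, 11], but these arguments do not identify the constant. To keep the constant we use a Lyapunov function that sums over sets of agents. Its weights are inspired by the renewal measure of Holley and Liggett [12] and are built from long-range percolation. A different test function built from percolation appears in [13].

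We describe the model in §II and prove the selection rule in §III. Irregular networks are treated in §IV. Examples follow in §V, and open questions in §VI.

## II. Model

The agents are the vertices of a connected graph $G=(V,E)$ with $|V|=N\ge2$. Agent $i$ holds a belief $x_i(t)\in[0,1]$ at time $t=0,1,\dots$. In each round an edge $\{i,j\}$ is selected uniformly at random. Both agents draw their payoffs and respond optimally to their beliefs. As shown in [1], an agent then trusts when its belief exceeds a random threshold, whose distribution function we call $F$.

Thus the actions $A_i,A_j\in\{0,1\}$ are independent with means $F(x_i)$ and $F(x_j)$, where $1$ stands for trust. With learning rate $\alpha\in(0,1)$, the two beliefs become
$$x_i+\alpha(A_j-x_i)\qquad\text{and}\qquad x_j+\alpha(A_i-x_j).\tag{1}$$
The population of [1] is the complete graph.

**Assumption 1 (Thresholds).** $F$ is a distribution function with $F(0)=0$, $F(1)=1$ and $0<F<1$ on $(0,1)$.

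We compare $F$ with the truncated exponential distributions
$$F_\vartheta(x):=\frac{e^{\vartheta x}-1}{e^\vartheta-1},\qquad F_0(x):=x.\tag{2}$$
If $Z$ has distribution function $F_\vartheta$, then $\partial_\vartheta F_\vartheta(x)=\operatorname{Cov}(\mathbb 1\{Z\le x\},Z)\in[-\frac14,0)$ for $x\in(0,1)$. So $F_\vartheta(x)$ decreases from $1$ to $0$ as $\vartheta$ runs through $\mathbb R$, and there is a unique $\theta(x)$ with $F(x)=F_{\theta(x)}(x)$. It satisfies
$$1+F(x)\big(e^{\theta(x)}-1\big)=e^{x\theta(x)}\tag{3}$$
and has the sign of $x-F(x)$. One may also prescribe $\theta$ and recover $F$. Since $F_\vartheta'\ge1/(e-1)$ for $|\vartheta|\le1$, a Lipschitz $\theta$ satisfies
$$|\theta|\le1,\quad 0\le\theta'\le1\qquad\Longrightarrow\qquad F'\ge\tfrac14.\tag{4}$$

**Assumption 2 (Stable mixed state).** The function $\theta$ extends to a non-decreasing Lipschitz function on $[0,1]$ with exactly one zero $x^*$, and $0<x^*<1$.

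The expected dynamics then point towards $x^*\mathbf 1$. We verify in §V that the example of [1] satisfies this assumption. Define the convex potential and the barriers
$$\Phi(x):=\int_{x^*}^x\theta(y)\,dy,\qquad B_D:=\Phi(0),\qquad B_T:=\Phi(1),\qquad B:=\min\{B_D,B_T\}.\tag{5}$$
Note that $B_T-B_D=\int_0^1\theta$. We write
$$M:=N/\alpha,\qquad \bar x:=\frac1N\sum_ix_i,\qquad \bar\Phi(\boldsymbol x):=\frac1N\sum_i\Phi(x_i).$$

Let $p_D(\boldsymbol x)$ and $p_T(\boldsymbol x)$ be the probabilities of converging to $\mathbf 0$ and to $\mathbf 1$ from $\boldsymbol x$. The time to consensus $\tau$ is the first entry into one of the corners $[0,\alpha/2]^N$ and $[1-\alpha/2,1]^N$. The drift of a function $W$ is $\mathcal DW(\boldsymbol x):=\mathbb E_{\boldsymbol x}W(\boldsymbol x(1))-W(\boldsymbol x)$.

## III. Asymptotic analysis

For an integer $\Delta\ge2$, let $\mathcal G_\Delta$ consist of the connected graphs of either of two kinds:

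- graphs with all degrees at most $\Delta$;
- $d$-regular graphs, for any $d$, in which at least $d|S|/\Delta$ edges leave every set $S$ with $|S|\le N/2$.

All complete graphs belong to $\mathcal G_2$, and every connected graph belongs to some $\mathcal G_\Delta$. We give the theorem first and prove it after five lemmas.

**Theorem 1 (The lower barrier wins).** *Let Assumptions 1 and 2 hold and let $\eta>0$. There is $\alpha_0=\alpha_0(F,\Delta,\eta)>0$ such that the following holds for all $\alpha<\alpha_0$ and all regular $G\in\mathcal G_\Delta$, of any size. If $\bar\Phi(\boldsymbol x)\le B-\eta$, then*
$$\Big|\frac\alpha N\log p_T(\boldsymbol x)+B_T-B\Big|\le\eta,\qquad\Big|\frac\alpha N\log p_D(\boldsymbol x)+B_D-B\Big|\le\eta,\qquad\Big|\frac\alpha N\log\mathbb E_{\boldsymbol x}\tau-B\Big|\le\eta.\tag{6}$$
*For every initial state,*
$$\frac\alpha N\log p_T(\boldsymbol x)\le\max\{B,\bar\Phi(\boldsymbol x)\}-B_T+\eta,\tag{7}$$
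*and the same holds with $D$ in place of $T$.*

In particular, if $\int_0^1\theta>0$, then on every connected regular network $p_T(\boldsymbol x)\to0$ as $\alpha\to0$, for every $\boldsymbol x\ne\mathbf 1$. If $\int_0^1\theta<0$, the roles of trust and doubt are exchanged.

In this section $c$ and $C$ are positive constants that may change from line to line. They, and the meaning of "small $\alpha$", may depend on $F$, $\Delta$ and the small parameters that we fix. They never depend on $N$, $G$ or the state.

### A. Exponential thresholds are exactly solvable

The first lemma uses only Assumption 1.

**Lemma 1 (Comparison).** *Suppose that $F\le F_\vartheta$ for some $\vartheta\ne0$. On any connected graph, $F_{\vartheta M}(\bar x(t))$ is a supermartingale, $\boldsymbol x(t)$ converges almost surely to $\mathbf 0$ or $\mathbf 1$, and $p_T(\boldsymbol x)\le F_{\vartheta M}(\bar x)$. If $F\ge F_\vartheta$, the same holds with a submartingale and the reverse inequality.*

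*Proof.* A game on $\{i,j\}$ changes $M\bar x$ by $(A_i-x_i)+(A_j-x_j)$. The two terms are independent, and
$$\mathbb Ee^{\vartheta(A_i-x_i)}=\frac{1+F(x_i)(e^\vartheta-1)}{1+F_\vartheta(x_i)(e^\vartheta-1)}.$$
This gives the supermartingale property for either sign of $\vartheta$.

The conditional variances of the increments of a bounded supermartingale are almost surely summable. For fixed $\alpha$ and $G$, they dominate a positive multiple of $\sum_iF(x_i)(1-F(x_i))$. Hence $\min\{x_i(t),1-x_i(t)\}\to0$ for every $i$. Steps have length at most $\alpha<1$, so each belief converges to $0$ or to $1$.

Suppose that neighbors $i$ and $j$ had limits $0$ and $1$. By the conditional Borel–Cantelli lemma, $i$ would observe trust infinitely often. Each such observation lifts its belief to at least $\alpha$, a contradiction. So all limits agree, and bounded convergence gives the bound on $p_T$. The other case is symmetric. ∎

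For $F=F_\vartheta$ we obtain $p_T=F_{\vartheta M}(\bar x)$ exactly, on every network. This has the form of Kimura's fixation formula [14]. From now on Assumption 2 is in force. It gives $F\le F_{\theta(0)}$, so $p_T+p_D=1$ and $\tau<\infty$ almost surely.

### B. Disagreement is costly

For general $F$ we let each agent use its own exponent. Consider one game between agents with beliefs $x,y$, actions $A,A'$ and new beliefs $x',y'$. Put
$$Z:=\theta(x)(A'-x)+\theta(y)(A-y).$$
By independence,
$$\mathbb Ee^Z=\big[1+F(y)(e^{\theta(x)}-1)\big]\big[1+F(x)(e^{\theta(y)}-1)\big]e^{-x\theta(x)-y\theta(y)}.$$
By (3), this expression would equal $1$ if $F(x)$ and $F(y)$ were interchanged. Taking the difference gives the identity on which the paper rests:
$$\mathbb Ee^Z=1-\big(F(x)-F(y)\big)\big(e^{\theta(x)}-e^{\theta(y)}\big)e^{-x\theta(x)-y\theta(y)}\le1.\tag{8}$$

Define $a(x,y):=x(1-y)+y(1-x)\in[0,1]$. Since $\theta$ is bounded, $F(y)/y$ and $(1-F(y))/(1-y)$ lie between positive constants. Therefore
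$$Y:=(A'-x)^2+(A-y)^2\qquad\text{satisfies}\qquad\mathbb EY\le Ca(x,y).\tag{9}$$

Fix $0<\delta<\frac12\min\{1,B\}$ and put
$$g(x):=\exp\big((1-\delta)(\Phi(x)-\delta)/\alpha\big).$$
The set $\{\Phi\le3\delta/2\}$ is a compact subset of $(0,1)$, and $a(x,y)\ge\min\{y,1-y\}$. So for small $\alpha$,
$$a(x,y)\ge c\quad\text{if $x$ or $y$ is within distance $\alpha$ of }\{\Phi\le3\delta/2\}.\tag{10}$$

**Lemma 2 (One game).** *There is $\kappa\in(0,\delta/2]$ such that, for small $\alpha$:*

*(a) $\mathbb E[g(x')g(y')]\le(1+C\alpha\,a(x,y))\,g(x)g(y)$ for all $x,y$.*

*(b) $\mathbb E[g(x')g(y')]\le(1-c\,a(x,y))\,g(x)g(y)$ if $\Phi(x)\ge\delta/2$.*

*(c) $\mathbb Eg(x')\le(1-c)\,g(x)$ if $\Phi(x)\ge\delta-\kappa$ and $\Phi(y)\le\delta+\kappa$.*

*Proof.* Since $\theta$ is Lipschitz,
$$\frac{g(x')g(y')}{g(x)g(y)}\le e^{(1-\delta)Z}+C\alpha Y.$$
On bounded intervals, $e^{(1-\delta)z}\le1+(1-\delta)(e^z-1)-cz^2$. By (8) and (9), the mean of the ratio is at most $1-c\,\mathbb EZ^2+C\alpha\,a(x,y)$. This proves (a).

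For (b) it suffices to show $\mathbb EZ^2\ge c\,a(x,y)$ on the compact set $\{\Phi(x)\ge\delta/2\}$. Near $(0,0)$ and $(1,1)$ this follows from
$$\operatorname{Var}Z=\theta(x)^2F(y)(1-F(y))+\theta(y)^2F(x)(1-F(x)).$$
At all other points of the set, the continuous function $\mathbb EZ^2$ is positive. Indeed $\theta(x)\ne0$, so zero variance forces $y\in\{0,1\}$ and then $x\in\{0,1\}$. At $(0,1)$ and $(1,0)$ we have $Z=\theta(0)-\theta(1)\ne0$.

For (c), suppose first that $\Phi(x)\ge\delta\ge\Phi(y)$. Then $\theta(x)(F(y)-F(x))\le0$, and (3) gives $\mathbb Ee^{\theta(x)(A'-x)}\le1$. The exponent is not constant, so Jensen's inequality gives $\mathbb Ee^{(1-\delta)\theta(x)(A'-x)}<1$. By compactness this holds uniformly on the set in (c) for some $\kappa>0$. The last expectation differs from $\mathbb Eg(x')/g(x)$ by $O(\alpha)$. ∎

### C. Leaving the mixed state is hard

Lemma 2 suggests $\prod_ig(x_i)$ as a Lyapunov function. On a long cycle the lemma is too weak for this. If half of the agents are near $x^*$ and half are near $0$, the errors in (a) add up to order $\alpha N$, while the gain in (b) comes from two interfaces.

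We therefore multiply only over sets of agents far from $x^*$, and sum over such sets. Their weights must make the creation of new sets, anywhere in the graph, cost no more than the boundary gains. Write $\partial S$ for the set of vertices outside $S$ with a neighbor in $S$.

**Lemma 3 (Weights).** *There is $K=K(\Delta)$ such that every connected graph with degrees at most $\Delta$ has weights $w(S)\in[K^{-N},1]$, $S\subseteq V$, with $w(\emptyset)=1$ and, for all $S\ne\emptyset$,*
$$w(S)\le w(S\cup\{j\})\le Kw(S)\qquad(j\in\partial S),\tag{11}$$
$$\sum_{i\notin S}w(S\cup\{i\})\le K|\partial S|\,w(S).\tag{12}$$

*Proof.* Let $P$ be the symmetric stochastic matrix with entry $1/\Delta$ on each edge and zero on all other off-diagonal pairs. Put $R:=\frac1{40}\sum_{n\ge1}n^{-3}P^n$. Its entries are positive, and
$$\sum_vR(u,v)\le\tfrac12,\qquad R^2\le\tfrac12R\ \text{ entrywise},\qquad R(S,S^c):=\sum_{u\in S,\,v\notin S}R(u,v)\le|\partial S|.\tag{13}$$
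The second bound uses $\sum_{0<k<n}k^{-3}(n-k)^{-3}\le20n^{-3}$. The third uses $P^n(S,S^c)\le nP(S,S^c)\le n|\partial S|$, which holds because $P$ is doubly stochastic.

Open each pair $uv$ of distinct vertices independently, with probability $R(u,v)/(1+R(u,v))$. Let $\omega$ be the set of open pairs. Call a set of pairs a *connector* if, together with the edges of $G$ inside $S$, it joins all vertices of $S$ to each other. Let $\mathcal E_S$ be the event that $\omega$ is a connector, and put $w(S):=\mathbb P(\mathcal E_S)$. We use Harris' inequality [15]: increasing functions of independent variables are non-negatively correlated.

The first inequality in (11) is an inclusion of events. Next, let $U$ be the set of vertices outside $S$ that are joined to $S$ by an open path. Let $i\notin S$. If $\mathcal E_{S\cup\{i\}}$ occurs and all edges of $G$ at $i$ are open, then $\mathcal E_S$ occurs and $i\in U$. By Harris' inequality,
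$$w(S\cup\{i\})\le(80\Delta)^\Delta\,\mathbb P(\mathcal E_S,\ i\in U).\tag{14}$$
This completes (11). Since $w(V)=1$, it also gives $w(S)\ge K^{-N}$. For (12) it remains to show that $\mathbb E[|U|\mid\mathcal E_S]\le C|\partial S|$ when $S\ne V$.

*The smallest connector is small.* Let $k\le\Delta|\partial S|$ be the number of components of $S$ in $G$. Order the connectors by size, breaking ties in a fixed way. On $\mathcal E_S$, let $\Gamma(\omega)$ be the first open one. After the components of $S$ are contracted, $\Gamma$ is a tree whose leaves are all contracted components. It has at most $k$ vertices of degree three or more. Thus $|\Gamma|\le2k+n_2$, where $n_2$ counts the vertices outside $S$ of degree two in $\Gamma$.

Let $z$ be such a vertex, with neighbors $u,v$ in $\Gamma$. The pair $uv$ is closed, by minimality. Obtain $\omega'$ by closing $uz$ and $zv$ and opening $uv$. Then
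$$\mathbb P(\omega)=\mathbb P(\omega')\,\frac{R(u,z)R(z,v)}{R(u,v)}.$$
The configuration $\omega'$ contains a connector smaller than $\Gamma(\omega)$, so $uv\in\Gamma(\omega')$. Moreover, $(\omega,z)$ can be recovered from $(\omega',uv,z)$. Therefore
$$\mathbb E[n_2;\mathcal E_S]\le\sum_{\omega'\in\mathcal E_S}\mathbb P(\omega')\sum_{uv\in\Gamma(\omega')}\frac{R^2(u,v)}{R(u,v)}\le\tfrac12\,\mathbb E[|\Gamma|;\mathcal E_S].$$
It follows that $\mathbb E[|\Gamma|\mid\mathcal E_S]\le4k$.

*Little else is attached to it.* Given that a connector $\Gamma_0$ is open, the event $\Gamma=\Gamma_0$ is decreasing in the remaining pairs, while $|U|$ is increasing. By Harris' inequality,
$$\mathbb E[|U|\mid\Gamma=\Gamma_0]\le\mathbb E[|U|\mid\Gamma_0\text{ open}].$$
Every vertex of $U$ ends an open self-avoiding path, possibly of length zero, that uses no pair of $\Gamma_0$ and starts in one of two ways. It starts either at one of the at most $|\Gamma_0|$ vertices of $\Gamma_0$ outside $S$, or with a pair from $S$ to $S^c$. Counting these paths with (13) bounds the right-hand side by $2(|\Gamma_0|+|\partial S|)$. Hence $\mathbb E[|U|\mid\mathcal E_S]\le(8\Delta+2)|\partial S|$. ∎

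For an edge $e=\{i,j\}$ write $a(e):=a(x_i,x_j)$, and let $m(\boldsymbol x):=\max_ea(e)$. The next lemma does not require regularity.

**Lemma 4 (Lyapunov function).** *Let $\gamma>0$. For small $\alpha$ and every $G\in\mathcal G_\Delta$ there is a function $W\ge1$ such that, at every state,*
$$\big|M^{-1}\log W-\bar\Phi\big|\le\gamma,\tag{15}$$
$$\mathcal DW\le\frac{c\,m}{|E|}\big(e^{\gamma M}-W\big).\tag{16}$$

*Proof.* Take $\delta$ so small that $\delta(1+B_D+B_T)\le\gamma/2$.

**Case 1: $G$ is of the second kind.** Put $W:=e^{(1-\delta)M\bar\Phi}$. This is a constant multiple of $\prod_ig(x_i)$, and it satisfies (15). Let $I:=\{i:\Phi(x_i)<\delta\}$.

Suppose that $|I^c|\ge\delta N$. At most $d|I|/2$ edges lie inside $I$. At least $\delta d|I|/\Delta$ edges leave $I$, and each has $a(e)\ge c$ by (10). So $\sum_{e\subseteq I}a(e)\le C\sum_{e\not\subseteq I}a(e)$. For small $\alpha$, Lemma 2(a) and (b) give $|E|\,\mathcal DW\le-cW\sum_ea(e)\le-cmW$.

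If instead $|I^c|<\delta N$, then $W\le e^{\gamma M/2}$, and $\mathcal DW\le C\alpha mW$ by Lemma 2(a). This implies (16), because $|E|\le M^2$.

**Case 2: all degrees are at most $\Delta$.** Call agent $i$ *moderate* if $\Phi(x_i)\le\delta-\kappa$, and *extreme* if $\Phi(x_i)\ge\delta+\kappa$. With $\varepsilon:=e^{-(1-\delta)\kappa/\alpha}$, moderate agents have $g\le\varepsilon$ and extreme agents have $g\ge1/\varepsilon$.

Call $S\subseteq V$ *admissible* if $S$ contains no moderate agent and $\partial S$ contains no extreme agent. Put
$$W(\boldsymbol x):=\sum_{S\text{ admissible}}w(S)\,g_S(\boldsymbol x),\qquad g_S(\boldsymbol x):=\prod_{i\in S}g(x_i).$$
The empty set contributes $1$. The admissible set $\{i:\Phi(x_i)\ge\delta\}$ contributes at least $K^{-N}g_V$. Also $W\le\prod_i(1+g(x_i))\le2^Ne^{M\bar\Phi}$. These bounds give (15).

Suppose that a game on the edge $e$ moves the state from $\boldsymbol x$ to $\boldsymbol x'$. We bound $W(\boldsymbol x')$ by summing $w(S)g_S(\boldsymbol x')$ over the *old* sets, which are admissible for $\boldsymbol x$, and the *new* sets, which are admissible for $\boldsymbol x'$ only. Below, "moderate" and "extreme" refer to $\boldsymbol x$.

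*Old sets.* Let $a(S)$ be the sum of $a(e)$ over the edges that meet $S$. By (10), $a(S)\ge c|\partial S|$. Apply Lemma 2(b) to the edges inside $S$ and Lemma 2(c) to the edges leaving it. This gives
$$|E|\,\mathcal Dg_S\le-c\,a(S)\,g_S.\tag{17}$$

*New sets.* We charge each new set $S'$ to an old one. Let $J$ be the set of moderate agents in $S'$, so that $J\subseteq e$. Let $U$ be the set of extreme agents outside $S'$ that can be reached from $S'\setminus J$ by a path through such agents. Then $S:=(S'\setminus J)\cup U$ is old, and $J\cup U\ne\emptyset$.

Each component of $U$ contains a vertex of $\partial S'$. This vertex ceases to be extreme in $\boldsymbol x'$, so it is an endpoint of $e$. In particular $U$ is connected or empty. Adding the vertices of $U$ one at a time, (11) gives $w(S')\le w(S'\cup U)=w(S\cup J)$. One game changes $g_{S'}$ by a bounded factor, so
$$w(S')g_{S'}(\boldsymbol x')\le C\varepsilon^{|J|+|U|}\,w(S\cup J)\,g_S(\boldsymbol x).\tag{18}$$
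The triple $(S,J,U)$ determines $S'$. We fix $S$ and sum (18) over $e$, $J$ and $U$.

- If $U\ne\emptyset$, an endpoint of $e$ lies in $S$ and ceases to be extreme. Then $a(e)\ge c$ by (10), and $w(S\cup J)\le Kw(S)$ by (11). At most $\Delta^{2k}$ connected sets of size $k$ contain a given vertex. These terms therefore total at most $C\varepsilon\,a(S)w(S)g_S$.
- If $U=\emptyset$, then by (11) the terms total at most $C\varepsilon g_S\sum_{i\text{ moderate}}w(S\cup\{i\})$. For $S\ne\emptyset$ this is at most $C\varepsilon\,a(S)w(S)g_S$, by (12). For $S=\emptyset$ it is at most $C\varepsilon Nm$, because $m\ge c$ as soon as one agent is moderate.

For small $\alpha$, the charges to a non-empty $S$ are absorbed by (17). Every non-empty admissible $S$ has $a(S)\ge cm$, since either $S=V$ or $\partial S\ne\emptyset$. Hence
$$|E|\,\mathcal DW\le-cm(W-1)+C\varepsilon Nm,$$
which gives (16). ∎

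We call $\mathcal K:=\{\bar\Phi\le3\gamma\}$ the *center*. Outside it $W\ge2e^{\gamma M}$, so
$$\mathcal DW\le-\frac{c\,m}{|E|}W\quad\text{outside }\mathcal K,\qquad\mathcal DW\le e^{\gamma M}\quad\text{on }\mathcal K.\tag{19}$$
In words, an excursion from the center reaches a state $\boldsymbol x$ with probability at most about $e^{-M\bar\Phi(\boldsymbol x)}$, whichever route it takes.

### D. Moving in unison attains the barrier

**Lemma 5 (Escape).** *Let $\eta>0$. There are $\zeta,C>0$ such that the following holds for small $\alpha$ on every connected regular graph, with $n:=\lceil CM\rceil$. If $\bar\Phi(\boldsymbol x)\le\zeta$, then*
$$\mathbb P_{\boldsymbol x}\big(\bar\Phi(\boldsymbol x(t))>\zeta\text{ for all }t\ge n,\ \ \boldsymbol x(t)\to\mathbf 0\big)\ge e^{-M(B_D+\eta)}.$$
*The same holds with $\mathbf 1$ and $B_T$.*

*Proof.* By symmetry it suffices to treat $\mathbf 0$. Fix a small $\rho\in(0,x^*/3)$. For an action $A$ with mean $F(x)$, define
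$$q(x):=\theta(x)-\rho,\qquad\Lambda(x):=\log\mathbb Ee^{q(x)(A-x)},\qquad\hat F(x):=\mathbb E\big[Ae^{q(x)(A-x)-\Lambda(x)}\big].$$
Let $\mathbb Q$ be the law of the process in which agents trust with probability $\hat F$. The relative entropy of one action is $k(x):=q(x)(\hat F(x)-x)-\Lambda(x)$. Both $\hat F$ and $k$ are Lipschitz.

For $0<x\le x^*$, the strictly convex function $p\mapsto\log\mathbb Ee^{p(A-x)}$ has the zeros $\theta(x)\le0$ and $0$, counted with multiplicity. Since $q(x)$ lies to the left of both, $\Lambda(x)>0$ and $\hat F(x)<x$. So the solution of $\dot y=\hat F(y)-y$ with $y(0)=x^*$ reaches $\rho$ at a finite time $t_*$, and
$$\int_0^{t_*}k(y(s))\,ds\le\int_\rho^{x^*}|q(y)|\,dy\le B_D+\rho.$$

Put $h:=2\alpha/N$ and $n_0:=\lceil t_*/h\rceil$. On a $d$-regular graph, the mean increment of $x_i$ under $\mathbb Q$ is
$$h\Big(\frac1d\sum_{j\sim i}\hat F(x_j)-x_i\Big).$$
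Regularity makes the factor $h$ the same for all agents. Averaging over neighbors is a contraction in $\ell^2$, and one step has squared length at most $2\alpha^2$. So $e_t:=\frac1N\sum_i\mathbb E_{\mathbb Q}(x_i(t)-y(th))^2$ satisfies
$$e_{t+1}\le(1+Ch)e_t+C\alpha h.$$
Hence $e_t\le C(e_0+\alpha)$ for $t\le n_0$. Since $\Phi$ vanishes only at $x^*$, we have $e_0\to0$ uniformly as $\zeta\to0$.

For small $\zeta$ and $\alpha$, the event $\mathcal A:=\{\bar x(n_0)\le2\rho\}$ therefore has $\mathbb Q(\mathcal A)\ge1-\rho$. Likewise, the relative entropy of the first $n_0$ rounds satisfies
$$\mathcal H=M\sum_{t<n_0}h\cdot\frac1N\sum_i\mathbb E_{\mathbb Q}k(x_i(t))\le M(B_D+2\rho).$$
The entropy inequality $\mathbb Q(\mathcal A)\log(1/\mathbb P(\mathcal A))\le\mathcal H+\log2$ gives
$$\mathbb P(\mathcal A)\ge e^{-M(B_D+3\rho)/(1-\rho)}.$$

By Lemma 1, $e^{\theta(0)M\bar x(t)}$ is a submartingale bounded by $1$. Start it from a state with $\bar x\le2\rho$ and stop it when $\bar x\ge3\rho$. The probability that it is never stopped is at least
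$$e^{2\rho\theta(0)M}-e^{3\rho\theta(0)M}\ge\tfrac12e^{2\rho\theta(0)M}.$$
On this event the limit is $\mathbf 0$. By convexity also $\bar\Phi\ge\Phi(3\rho)$ throughout, which exceeds $\zeta$ if $\zeta$ is small. We multiply the two probabilities and take $\rho$ small in terms of $\eta$. ∎

### E. Proof of the main theorem

*Proof of Theorem 1.* Apply Lemma 5 with $\eta/10$, and then Lemma 4 with $\gamma:=\min\{\eta/10,\zeta/3\}$. Since $M\ge2/\alpha$, any fixed polynomial in $M$ is at most $e^{\gamma M}$ for small $\alpha$.

Let $L$ be the expected total time spent in $\mathcal K$. For each $t$, consider the event that $\boldsymbol x(t)\in\mathcal K$, that $\mathcal K$ is not visited from time $t+n$ on, and that the limit is $\mathbf 1$. At most $n$ of these events occur together. Summing their probabilities, and doing the same for $\mathbf 0$, gives
$$Le^{-M(B_T+\eta/10)}\le n\,p_T,\qquad Le^{-M(B_D+\eta/10)}\le n\,p_D.\tag{20}$$
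In particular $L\le ne^{M(B+\eta/10)}$.

By (15), $W\ge e^{M(B_T-2\gamma)}$ on the trust corner and $W\ge e^{M(B_D-2\gamma)}$ on the doubt corner. We sum (19) over all rounds, or over the rounds before $\tau$, and apply Fatou's lemma:
$$p_T\,e^{M(B_T-2\gamma)}\le W(\boldsymbol x)+e^{\gamma M}L,\qquad e^{M(B-2\gamma)}\le W(\boldsymbol x)+e^{\gamma M}\min\{L,\mathbb E\tau\}.\tag{21}$$
The first inequality and the bound on $L$ give (7). The proof for $p_D$ is the same. This also gives the upper bounds on $p_T$ and $p_D$ in (6).

If $\bar\Phi(\boldsymbol x)\le B-\eta$, the second inequality in (21) gives $\min\{L,\mathbb E\tau\}\ge\frac12e^{M(B-3\gamma)}$. Together with (20), this proves all three lower bounds in (6).

It remains to bound $\mathbb E\tau$ from above. Outside the corners, either some belief lies in $(\alpha/2,1-\alpha/2)$, or some edge joins a belief near $0$ to a belief near $1$. In both cases $m\ge\alpha/2$. Since $\mathcal D\log W\le\mathcal DW/W$, (19) shows that the non-negative function $\log W$ has drift at most $-c/M^2$ outside the center and the corners. On the center its drift is at most $e^{\gamma M}$. Therefore
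$$\mathbb E\tau\le L+CM^2\big(\log W(\boldsymbol x)+e^{\gamma M}L\big)\le e^{M(B+\eta)}.\qquad∎$$

## IV. Irregular networks

If some agents play more often than others, the tilted dynamics of Lemma 5 move them at different speeds. By (8), the resulting disagreement has a price. In this section the graph is fixed, and constants may depend on it.

**Theorem 2 (Regularity is necessary).** *Let $G$ be connected and not regular, and start the process at $x^*\mathbf 1$.*

*(a) If Assumptions 1 and 2 hold with $F$ and $\theta$ strictly increasing, then $\liminf_{\alpha\to0}\frac\alpha N\log\mathbb E\tau>B$.*

*(b) There is an $F$ satisfying Assumptions 1 and 2 for which $B_T<B_D$ and yet $p_T\to0$ as $\alpha\to0$.*

**Lemma 6 (Surcharge).** *Let $G$ and the initial state be as in Theorem 2, and let $F$ and $\theta$ be strictly increasing on $[x^*,1]$. There is $s>0$ such that, for small $\gamma$, then small $\alpha$, and every stopping time $\sigma\le\infty$,*
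$$\mathbb P(\text{the trust corner is visited by time }\sigma)\le e^{-M(B_T+s-6\gamma)}\big(1+\mathbb E\,\#\{t<\sigma:\boldsymbol x(t)\in\mathcal K\}\big).\tag{22}$$
*A single $s=s(G)$ works for all $F$ with $x^*\le\frac14$ and $\theta(x)=x-x^*$ on $[x^*,1]$.*

*Proof.* Put $\boldsymbol\xi:=(\boldsymbol x(1)-\boldsymbol x)/\alpha$ and $H(\boldsymbol x,\boldsymbol p):=\mathbb E_{\boldsymbol x}e^{\boldsymbol p\cdot\boldsymbol\xi}$. Take $p_i:=\max\{\theta(x_i),0\}$. These exponents also satisfy (3), so the computation in (8) gives
$$1-H(\boldsymbol x,\boldsymbol p)=\frac1{|E|}\sum_{\{i,j\}\in E}\big(F(x_i)-F(x_j)\big)(e^{p_i}-e^{p_j})\,e^{-p_ix_i-p_jx_j}\ge0.\tag{23}$$

Fix $x^*<y_1<y_2<1$ and let $\Sigma:=\{y_1\le\bar x\le y_2\}$. At a point of $\Sigma$ off the diagonal, some edge joins a maximal belief, which exceeds $x^*$, to a smaller one. So (23) is positive there. At a diagonal point $y\mathbf 1\in\Sigma$,
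$$\nabla_{\boldsymbol p}H=\frac{\boldsymbol d}{|E|}\,\mathbb E\big[(A-y)e^{\theta(y)(A-y)}\big],$$
where $\boldsymbol d$ is the vector of degrees and $A$ has mean $F(y)$. The expectation is positive, because $p\mapsto\mathbb Ee^{p(A-y)}$ is strictly convex and equals $1$ at $0$ and at $\theta(y)>0$.

Since $G$ is not regular, there is a vector $\boldsymbol v$ with $\boldsymbol v\cdot\mathbf 1=0$ and $(\mathbf 1/N+\boldsymbol v)\cdot\boldsymbol d<0$. Put
$$\beta:=(y_2-y_1)/3,\qquad u(\boldsymbol x):=\bar x+\beta\sin(\boldsymbol v\cdot\boldsymbol x/\beta).$$
On the diagonal $\nabla u=\mathbf 1/N+\boldsymbol v$. So near the diagonal of $\Sigma$, the function $r\mapsto H(\boldsymbol x,\boldsymbol p+r\nabla u)$ has a uniformly negative derivative at $r=0$. On the rest of $\Sigma$, its value at $r=0$ is uniformly below $1$. Hence there is $r_0>0$ such that
$$H(\boldsymbol x,\boldsymbol p+r\nabla u)\le1\qquad(\boldsymbol x\in\Sigma,\ 0\le r\le r_0).$$

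Let $f$ be smooth and non-decreasing, equal to $0$ below $y_1+\beta$ and to $1$ above $y_2-\beta$. Define
$$s:=\frac{r_0}{2N\max f'},\qquad\Psi(\boldsymbol x):=\sum_i\Phi(\max\{x_i,x^*\})+2Ns\,f(u(\boldsymbol x)).$$
As $f'(u)$ vanishes outside $\Sigma$, we have $H(\boldsymbol x,\nabla\Psi)\le1$ everywhere. The gradient $\nabla\Psi$ is Lipschitz, so (9) gives
$$\mathbb E_{\boldsymbol x}e^{\Psi(\boldsymbol x(1))/\alpha}\le(1+C\alpha m)\,e^{\Psi(\boldsymbol x)/\alpha}.$$

Now put $\tilde W:=(We^{\Psi/\alpha})^{1/2}$. By (19) and the Cauchy–Schwarz inequality, $\mathcal D\tilde W\le0$ outside $\mathcal K$ for small $\alpha$. For small $\gamma$ we have $f(u)=0$ on $\mathcal K$, so both $\tilde W$ and $\mathcal D\tilde W$ are at most $e^{4\gamma M}$ there. On the trust corner $\tilde W\ge e^{M(B_T+s-2\gamma)}$. Optional stopping gives (22).

For the last claim take $y_1=\frac12$ and $y_2=\frac34$. Three bounds determine $r_0$, and each is uniform over the stated family:

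- The first two derivatives in $r\in[0,1]$ are bounded, since $|p_i|\le1$.
- Near the diagonal of $\Sigma$, only the restriction of $F$ to $[\frac13,1]$ enters. It depends continuously on $x^*\in[0,\frac14]$.
- Away from the diagonal, the sum in (23) can only decrease when $F$ is replaced by $\max\{F,x^*\}$. It then becomes a positive continuous function of $(\boldsymbol x,x^*)$ on a compact set. ∎

*Proof of Theorem 2.* (a) Apply (22) and its mirror image for the doubt corner, with $\sigma=\tau$ and the smaller of the two values of $s$. Adding them gives $1\le2e^{-M(B+s-6\gamma)}(1+\mathbb E\tau)$. Take $\gamma<s/6$.

(b) We construct an $F$ for which doubt carries almost no surcharge. Let $s=s(G)$ and $x^*:=\min\{\frac14,\frac s5\}$. On $[x^*,1]$ take $\theta(x)=x-x^*$, which gives a strictly increasing $F$ by (4). On $[0,x^*]$ take $F:=\min\{x^*,F_{-b}\}$, with $b>0$ to be chosen. There $\theta(x)$ is the maximum of $-b$ and the solution $\vartheta$ of $F_\vartheta(x)=x^*$, which is smooth and increasing in $x\in(0,x^*]$. So both assumptions hold.

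For $0<y<x^*$ write $\ell:=|\theta(y)|$. By (3), $e^{-\ell y}=1-F(y)+F(y)e^{-\ell}$. By (2), $F(y)e^{-\ell}\le y\ell/(e^\ell-1)\le y$. Hence $-\log(1-F(y))\le\ell y+2y$, and
$$\int_0^{x^*}\frac{-\log(1-F(y))}{y}\,dy\le B_D+2x^*.\tag{24}$$
The barrier $B_D$ is continuous in $b$ and tends to $0$ as $b\to0$. By (24) it tends to infinity as $b\to\infty$. Choose $b$ so that $B_D=B_T+x^*$.

Whatever the order of the games, the probability that nobody ever trusts is
$$\prod_i\prod_{k\ge0}\big(1-F((1-\alpha)^kx_i)\big)\ \ge\ \prod_i(1-F(x_i))\exp\Big(\frac1\alpha\int_0^{x_i}\frac{\log(1-F(y))}y\,dy\Big).$$
As $N$ is fixed, all beliefs are close to $x^*$ on $\mathcal K$ when $\gamma$ is small. By (24), this probability is then at least $e^{-M(B_D+3x^*)}$ on $\mathcal K$ for small $\alpha$.

After $\lceil M\rceil$ rounds some agent has played at least $2/\alpha$ games. If nobody ever trusts, its belief stays below $x^*/2$ from then on, so the process has left $\mathcal K$ for good. As in (20), $L\le\lceil M\rceil e^{M(B_D+3x^*)}$. Now (22) with $\sigma=\infty$ gives
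$$p_T\le2\lceil M\rceil\,e^{-M(s-4x^*-6\gamma)}.$$
This tends to zero if $\gamma<s/30$. ∎

## V. Illustration

If $F\in C^2[0,1]$ has positive slope at both ends, then $\theta\in C^1[0,1]$. This follows from the implicit function theorem, after dividing the equation $F_\vartheta(x)-x=F(x)-x$ by $x(1-x)$. For such $F$, only the shape of $\theta$ needs checking.

**The example of [1].** Let $F(x)=x+2x(x-\frac12)(x-1)$. Then $\theta(1-x)=-\theta(x)$, and $\theta(1)\in(0,2)$ solves $F_\vartheta'(1)=2$. For $\vartheta>0$, the function $F-F_\vartheta$ vanishes at $0$ and $1$ and is positive on $(0,\frac12]$. It has at most four zeros counted with multiplicity, because its fourth derivative has none.

- If $\vartheta<\theta(1)$, it is negative just below $1$. So it has exactly one zero in $(0,1)$.
- If $\vartheta=\theta(1)$, it has a double zero at $1$ with second derivative $6-2\vartheta>0$. So it has no zero in $(0,1)$.

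Thus $\theta$ is strictly increasing, and Assumption 2 holds. Here $B_D=B_T=\int_{1/2}^1\theta\approx0.45$. The absorption guaranteed in [1] therefore takes about $e^{0.45N/\alpha}$ rounds from the mixed state, on the exponential scale. The exponent is the same on a cycle and strictly larger on a path with at least three agents.

**Log-convex densities.** Suppose that $F\in C^2[0,1]$ has a positive log-convex density that exceeds $1$ at both ends. Then $F'-F_\vartheta'$ never has the sign pattern $-,+,-$. So $F-F_\vartheta$ never passes from negative to positive, which means that $\theta$ is non-decreasing. Convexity of $F'$ makes the interior fixed point of $F$ unique. Assumption 2 thus holds for this whole class.

**The nearer corner can lose.** Take $\theta(x)=x-0.9$ for $x\ge0.9$ and $\theta(x)=(x-0.9)/100$ otherwise. By (4) this defines a valid $F$. The mixed state has 90% trust, and an agent with belief $\frac12$ trusts more often than not. Nevertheless
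$$B_D=0.00405<0.005=B_T.$$
By Theorem 1, slow learners on a regular network end in doubt with probability exponentially close to one.

**Remark.** Lemma 1 also covers the distributions $F(x)=x^r$ simulated in [1]. We have $|x^r-x|\ge\min\{1,|r-1|\}\,x(1-x)$, while $F_\vartheta(x)-x=O(|\vartheta|x(1-x))$ as $\vartheta\to0$. For $r>1$ this gives $F\le F_\vartheta$ for some $\vartheta>0$, so $p_T\le e^{-\vartheta N(1-\bar x)/\alpha}$ on every connected network. For $r<1$ the corresponding bound holds for $p_D$. This yields the phase transition in Conjecture 1 of [1].

## VI. Conclusion

We asked how a population leaves a stable mixture of trust and doubt. Under Assumption 2, the sign of $\int_0^1\theta$ decides the outcome for slow learners on every regular network, and the lower barrier gives the exponent of the waiting time. Bottlenecks, dimension and community structure do not affect these exponents. Unequal numbers of contacts do: they can delay consensus by an exponential factor and reverse its direction.

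Three questions remain open. First, our estimates are uniform only within each class $\mathcal G_\Delta$, so they do not cover a fixed $\alpha$ on networks that have both growing degrees and ever narrower bottlenecks. Second, when $B_D=B_T$ the outcome depends on prefactors that we have not computed. Third, if $\theta$ is not monotone, the correction term in (8) can change sign. Disagreement may then make an escape cheaper, and we do not know whether all regular networks still behave alike.
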